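\documentclass[10pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage{algorithm,algorithmicx,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}
\newcommand{\OPT}{{\rm OPT}}
\newcommand{\cost}{{\rm cost}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\E}{{\mathbb E}}
\def\mcF{\mathcal{F}}
\def\mcO{\mathcal{O}}
\def\mcP{\mathcal{P}}

\title{A deterministic $1.36$-approximation algorithm for capacitated cluster editing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In capacitated cluster editing, the vertices of a complete edge-signed graph are to be partitioned into clusters of at most $k$ vertices,
with as few positive edges between clusters and negative edges within clusters as possible.
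Ma et al.\ ({\em arXiv 2026}) recently gave a randomized $(1.7537 + \epsilon)$-approximation algorithm.
We present a deterministic polynomial-time $1.36$-approximation algorithm.
The capacity is part of the input, and the ratio holds even when every vertex has its own capacity.
The capacitated cluster LP has an integrality gap tending to $2$, so we first strengthen it with one inequality for every three vertices,
and show how to compute a near-optimal solution whose violation of these inequalities is negligible.
Secondly, we round this solution in two phases, using only subsets of the sets in its support, so that no oversized cluster is ever formed.
The analysis applies the Schur product theorem to the cubes of the covariances around a pivot, and needs no computer assistance.
For comparison, the best ratio known without capacities is $\frac 43 - 10^{-63}$.
\end{abstract}

\section{Introduction}
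An instance of correlation clustering~\cite{BBC04}, or {\em Cluster Editing}, is a complete graph in which each edge is labelled positive or negative.
A partition of the vertices into clusters makes an {\em error} on a positive edge that joins two clusters and on a negative edge that lies within a cluster.
Minimizing the number of errors is APX-hard~\cite{CGW05}.

In {\em Capacitated} Cluster Editing the input also contains an integer $k$, and no cluster may have more than $k$ vertices.
Puleo and Milenkovic~\cite{PM15} approximated this problem within $6$, and Ji et al.~\cite{JCT24} within $5.37$.
Ma, Chen, Chen, Lin, Ma and Wang~\cite{MCC26} lowered the ratio to $\frac{356}{203} + \epsilon \approx 1.7537 + \epsilon$, in expectation.
Their algorithm takes the better of two partitions.
One is sampled from a solution to the cluster linear program (LP); the other is built by pivoting, after which its oversized clusters are split.
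In the more general {\em non-uniform} variant, each vertex $v$ has a bound $k_v$ on the size of its cluster.
For this variant Ji et al.~\cite{JXL19} obtained the ratio $4$, with the bounds exceeded by a factor of up to $2$.

\subsection{Our results}
Splitting oversized clusters is expensive, and our algorithm avoids it by outputting only subsets of the feasible sets used by a fractional solution.
The plain capacitated cluster LP is too weak for this purpose.
We add {\em triple inequalities}, which say that at most one cluster contains two or more of any three given vertices.
We then compute a fractional solution that is near-optimal and nearly satisfies them (Theorem~\ref{thm02}).

Next, we round this solution by a short sampling phase followed by a greedy phase (Theorem~\ref{thm03}).
Both are deterministic.
The greedy phase is analyzed as an average over pivots, which is a sum over triangles.
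Some triangles have a deficit, and we cover it in two ways.
The first is a positive semidefinite matrix built from the {\em cubes} of the covariances around the pivot.
It charges almost nothing to weakly correlated pairs, whose triangles have almost no surplus to give.
The second is a local optimality condition that can be reached by only removing vertices from sets, and hence without harming feasibility.

\begin{theorem}
\label{thm01}
The Capacitated Cluster Editing problem admits a deterministic $1.36$-approximation algorithm
whose running time is polynomial in the input size, with an exponent independent of the capacity.
The same holds for non-uniform capacities, none of which is exceeded.
\end{theorem}

Taking $k = |V|$ gives the uncapacitated problem, for which the best known ratio is $\frac 43 - 10^{-63}$~\cite{AK27}.
Theorem~\ref{thm01} thus reduces the difference between the ratios known for the two problems from about $0.42$ to less than $0.027$.
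The exponent of the running time is a very large constant, which we do not try to optimize.

\subsection{Related work}
For the uncapacitated problem, rounding the metric LP gave the ratios $4$~\cite{CGW05}, $2.5$~\cite{ACN08} and $2.06$~\cite{CMS15};
the analysis of pivoting through triangles is due to Ailon et al.~\cite{ACN08}.
Cohen-Addad et al.~\cite{CLN22} reached $1.994 + \epsilon$ with the Sherali--Adams hierarchy, whose constraints imply the triple inequalities,
by charging deficient triangles to other triangles with the same center.
Preclustering then led to $1.73 + \epsilon$~\cite{CLL23}.
Cao et al.~\cite{CCL24} introduced the cluster LP and obtained $1.485 + \epsilon$,
using edge budgets and the positive semidefiniteness of the covariance matrix around a pivot.
Garc\'ia-Soriano and Schohn~\cite{GS26} obtained $1.3865 + \epsilon$ from an explicit weighted variance inequality.
They also observed that such an analysis lets one greedily remove a cluster that releases at least as much budget as it costs.

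Most recently, Azizeddin and Kipouridis~\cite{AK27} proved with computer assistance that the cluster LP has integrality gap exactly $\frac 43$,
and went slightly below $\frac 43$ with a semidefinite program.
We take two ideas from their work: stopping the sampling at a Poisson time before pivoting starts, and improving the fractional solution by local moves between pivots.
Their local moves and their pivot rule both add vertices to sets, which capacities forbid.
We allow only moves that isolate a vertex, and we never enlarge a set.
The triple inequalities and the cubic charge make up for these restrictions.

Our fractional solution follows the bounded sub-cluster LP approach of~\cite{CCL24}, with rounding by conditioning~\cite{BRS11,RT12} and dependent rounding~\cite{Sri01}.
Our compatible pairs play the role of the admissible pairs of~\cite{CLL23} and of the localization in~\cite{GS26}.
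We charge the rounding error to a variance, and so do not need the atoms of preclustering, which a capacitated optimum may have to split.
In the column generation literature, triple inequalities are known as subset-row inequalities~\cite{JPS08}.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} fixes the notation and defines the triple inequalities.
Section~\ref{sec:lp} computes the fractional solution.
Section~\ref{sec:round} presents the rounding algorithm and proves Theorem~\ref{thm01}, given one inequality on triangles, which is validated in Section~\ref{sec:tri}.
Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:prelim}
Let $G = (V, E^+ \cup E^-)$ be a complete edge-signed graph on $n$ vertices, with a capacity $k_v \ge 1$ for each vertex $v$.
A set $S \subseteq V$ is {\em feasible} if $|S| \le k_v$ for all $v \in S$; every subset of a feasible set is feasible.
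A partition $\mcP$ of $V$ is feasible if all its clusters are.
We write $\cost(\mcP)$ for its number of errors and $\OPT$ for the minimum cost of a feasible partition.

Let $N^+(v)$ be the set of positive neighbors of $v$ in $G$, let $N^+[v] = N^+(v) \cup \{v\}$, and let $d(v) = |N^+[v]|$.
A {\em triangle} is a set of three vertices.

\subsection{The cluster linear program with triple inequalities}
A {\em cover} of $U \subseteq V$ gives weights $z_S \ge 0$ to the non-empty subsets of $U$ so that $\sum_{S \ni v} z_S = 1$ for all $v \in U$.
It is represented by listing its {\em support}, the sets of positive weight, with their rational weights.
For a non-empty set $I$ let $y_I = \sum_{S \supseteq I} z_S$, and for an edge $e$ let $x_e = 1 - y_e$.
The {\em value} of a cover of $V$ is
\[
L(z) = \sum_{e \in E^+} x_e + \sum_{e \in E^-} y_e.
\]
To {\em restrict} a cover to a smaller vertex set, we intersect each set of the support with it, discard empty sets and add up the weights of equal sets.
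This preserves $y_I$ for every $I$ inside the smaller set.

The capacitated cluster LP of~\cite{MCC26} minimizes $L(z)$ over the covers supported on feasible sets.
On a positive clique of $k+1$ vertices, giving weight $1/k$ to each $k$-subset yields the value $(k+1)/2$, whereas $\OPT = k$.
For $k \ge 2$ this cover violates the {\em triple inequality}
\begin{equation}
\label{eq:triple}
\sum_{S : |S \cap T| \ge 2} z_S = y_{uv} + y_{uw} + y_{vw} - 2 y_T \le 1, \qquad T = \{u, v, w\},
\end{equation}
which every partition satisfies.
Let $\xi_T \ge 0$ be the amount by which Eq.~\eqref{eq:triple} is violated, with $\xi_T = 0$ if it holds.
The {\em excess} of a cover of $V$ is
\[
\Xi(z) = \sum_{u \in V} \frac 1{d(u)} \sum_{T \ni u} \xi_T.
\]
The sets containing $w$ have total weight $1$, and the only other sets counted in Eq.~\eqref{eq:triple} are those containing $u$ and $v$ but not $w$. Hence
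\begin{equation}
\label{eq:xi}
\xi_T \le y_e - y_T \mbox{ for each edge $e$ of $T$}; \qquad y_{uv} + y_{uw} + y_{vw} > 1 \mbox{ if } \xi_T > 0.
\end{equation}
Moving weight from a set to the parts of a partition of that set never increases any $\xi_T$.

\section{A fractional solution theorem}\label{sec:lp}
In this section $\gamma, \delta \in (0, \frac 14]$ are rational constants, to be fixed at the end.

\begin{lemma}
\label{lemma01}
There is a feasible partition $\mcO$ of cost at most $\OPT/(1 - 2\gamma)$ such that every vertex $u$ in a cluster $S$ of size $s \ge 2$ satisfies
$|N^+[u] \cap S| \ge (\frac 12 + \frac \gamma 4) s$ and $d(u) \le s/\gamma$.
\end{lemma}
\begin{proof}
Start from an optimal partition.
As long as some vertex $u$ in a cluster of size at least $2$ can be made a singleton at an extra cost of at most $\gamma |N^+(u)|$, make it a singleton.
All positive edges at these vertices are errors of the final partition $\mcO$, so $\cost(\mcO) \le \OPT + 2\gamma \cdot \cost(\mcO)$.

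At the end, $2 |N^+(u) \cap S| - (s-1) > \gamma |N^+(u)|$ for $u$ and $S$ as in the statement.
The left side is at most $s - 1$, which gives $d(u) \le s/\gamma$.
It is positive, so $|N^+(u)| > (s-1)/2$, and substituting this back gives $|N^+(u) \cap S| > (\frac 12 + \frac \gamma 4)(s-1)$.
Counting $u$ itself proves the lemma.
\end{proof}

For $s \ge 2$ let $V_s = \{u : s \le k_u, \ s/2 \le d(u) \le s/\gamma\}$.
Two distinct vertices $u, v \in V_s$ are {\em $s$-compatible} if $|N^+[u] \cap N^+[v] \cap V_s| \ge \gamma s/2$,
and they are {\em compatible} if this holds for some $s$.
We set $V_1 = V$, with no $1$-compatible pairs.
By Lemma~\ref{lemma01}, a cluster of $\mcO$ of size $s$ consists of pairwise $s$-compatible vertices of $V_s$.

If $v$ is $s$-compatible with $u$, then $\gamma d(u) \le s \le 2 d(u)$.
So $v \in N^+[w]$ for at least $\gamma^2 d(u)/2$ vertices $w \in N^+[u]$ with $d(w) \le 2 d(u)/\gamma$.
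Double counting gives
\begin{equation}
\label{eq:compatible}
|\{v : v \mbox{ is compatible with } u\}| \le 4 d(u)/\gamma^3.
\end{equation}

Let $\Lambda = 5/\gamma^4$, $r = \lceil (6\Lambda^2/\delta)^2 \rceil$ and $R = 2r + 3$.
We use a variable $\hat y^s_I$ for all $1 \le s \le n$ and $1 \le |I| \le R$, meaning that $I$ lies in a cluster of size $s$.
It is fixed to $0$ unless $I$ consists of pairwise $s$-compatible vertices of $V_s$.
With $\hat y_I = \sum_s \hat y^s_I$, consider the linear program
\begin{align}
\hat L = \min\quad & \sum_{e \in E^+} (1 - \hat y_e) + \sum_{e \in E^-} \hat y_e \nonumber\\
\mbox{s.t.}\quad & \hat y_{v} = 1, && v \in V;\nonumber\\
& \sum_{v \in V} \hat y^s_{I \cup \{v\}} = s \hat y^s_I, && 1 \le |I| < R;\label{eq:size}\\
& \sum_{J' \subseteq J} (-1)^{|J'|} \hat y^s_{I \cup J'} \ge 0, && I \ne \emptyset, \ I \cap J = \emptyset, \ |I \cup J| \le R;\label{eq:local}\\
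& \hat y_{uv} + \hat y_{uw} + \hat y_{vw} - 2 \hat y_{uvw} \le 1, && u, v, w \mbox{ distinct}.\nonumber
\end{align}
It has size $n^{O(R)}$, and $\mcO$ gives a feasible solution, so $\hat L \le \OPT/(1 - 2\gamma)$.
Let $\hat y$ be an optimal solution.

Fix $s$ and $w$ with $\hat y^s_w > 0$, and let $A$ consist of $w$ and the vertices $s$-compatible with it.
By Eq.~\eqref{eq:compatible}, $m = |A| \le \Lambda s$.
By Eq.~\eqref{eq:local}, the numbers $\mu_I = \hat y^s_{I \cup \{w\}}/\hat y^s_w$ are the moments $\E[\prod_{v \in I} Y_v]$
of consistent distributions on any $R - 1$ of the $0/1$ variables $Y_v$, $v \in A$.
By Eq.~\eqref{eq:size}, the means of the $Y_v$ sum to $s$, also after conditioning on up to $R - 2$ of the variables.
Let $\sigma_{s,w} = \sum_{v \in A} \mu_v (1 - \mu_v)$ be their total variance.

\begin{lemma}
\label{lemma02}
In time $n^{O(R)}$ one can deterministically list a distribution of $s$-subsets $S$ of $A$ such that $\Pr[v \in S] = \mu_v$ for all $v$, and
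\[
\sum_{|I| = j} \big| \Pr[I \subseteq S] - \mu_I \big| \le \delta s^{j-1} \sigma_{s,w} \qquad \mbox{for } j = 2, 3.
\]
\end{lemma}
\begin{proof}
If $m \le R - 2$, the joint distribution of all the $Y_v$ works with no error.
Assume $m > R - 2$, so that $s \ge 6/\delta$, and write $\sigma = \sigma_{s,w}$.

Condition successively on the variables of independent uniformly random vertices of $A$.
After $i$ steps, let $\sigma_i$ be the expectation of $\sum_u \Var(Y_u)$, and $\kappa_i$ the expectation of $\sum_{u, v} |\Cov(Y_u, Y_v)|$ over ordered pairs.
Conditioning on $Y_v$ lowers the expected variance of $Y_u$ by $\Cov(Y_u, Y_v)^2/\Var(Y_v)$, read as $0$ if $Y_v$ is constant.
The Cauchy--Schwarz inequality therefore gives $\kappa_i^2 \le m (\sigma_i - \sigma_{i+1}) \cdot m \sigma_i$.
Choose $i \in \{0, 2, \dots, 2r - 2\}$ with $\sigma_i - \sigma_{i+2} \le \sigma/r$.
Then $\kappa_i, \kappa_{i+1} \le m \sigma/\sqrt r$.

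Let $\pi$ be the vector of conditional means after $i$ steps.
In expectation, the conditional moments of order $2$ differ from the products $\pi_u \pi_v$ by at most $\kappa_i$ in total.
For order $3$, let a prime denote further conditioning on $Y_o = 1$, where $\pi_o > 0$. Then
\[
\E[Y_u Y_v Y_o] - \pi_u \pi_v \pi_o = \pi_o \Cov'(Y_u, Y_v) + \pi_o (\pi'_u \pi'_v - \pi_u \pi_v),
\]
and $\pi_o |\pi'_u - \pi_u| = |\Cov(Y_u, Y_o)|$.
So the expected total difference at order $3$ is at most $m (\kappa_{i+1} + 2 \kappa_i)$.

We now apply dependent rounding~\cite{Sri01} to $\pi$.
A step takes two fractional coordinates and moves them by opposite amounts until one is integral, with the direction drawn so that the means are preserved.
It keeps the sum equal to $s$ and does not increase the expectation of any product of distinct coordinates.
After at most $m$ steps we have an $s$-set $S$ with marginals $\pi$ and $\Pr[I \subseteq S] \le \prod_{v \in I} \pi_v$ for all $I$.
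Summed over ordered tuples of distinct vertices, the gaps in these inequalities are
\begin{align*}
&\textstyle s^2 - \sum_v \pi_v^2 - s(s-1) = \sum_v \pi_v (1 - \pi_v) && \mbox{for pairs},\\
&\textstyle s^3 - 3s \sum_v \pi_v^2 + 2 \sum_v \pi_v^3 - s(s-1)(s-2) \le 3s \sum_v \pi_v (1 - \pi_v) && \mbox{for triples}.
\end{align*}
Averaging over the conditioning, the marginals of $S$ are the $\mu_v$, and the two sums in the lemma are at most
$m\sigma/\sqrt r + \sigma \le \delta s \sigma$ and $3 m^2 \sigma/\sqrt r + 3 s \sigma \le \delta s^2 \sigma$.

To list the distribution, enumerate all $n^{O(r)}$ conditionings.
For each, run the rounding steps on an explicit list of weighted vectors.
After each step, use Carath\'eodory's theorem to reduce the list to $O(m^3)$ vectors, keeping the total weight and the expectations of all products of at most three distinct coordinates.
The coordinates keep their common denominator, and each step adds only polynomially many bits to the common denominator of the weights.
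\end{proof}

\begin{theorem}[Approximate fractional solution]
\label{thm02}
For every rational $0 < \epsilon < 1$, one can deterministically compute in time $n^{\poly(1/\epsilon)}$ a cover $z$ of $V$, supported on feasible sets,
with $L(z) \le (1 + \epsilon) \OPT$ and $\Xi(z) \le \epsilon \cdot \OPT$.
\end{theorem}
\begin{proof}
Let $z$ be the sum over $s$ and $w$ of the distributions in Lemma~\ref{lemma02}, each multiplied by $\hat y^s_w/s$.
Its sets of size $s$ lie in $V_s$, and hence are feasible.
By Eq.~\eqref{eq:size}, the sum over $w$ of $(\hat y^s_w/s) \mu_I$ is $\hat y^s_I$ for $1 \le |I| \le 3$. In particular, $z$ is a cover.

Let $\Delta^s_I$ be the absolute difference between $\hat y^s_I$ and the weight in $z$ of the $s$-sets containing $I$, and let $\Delta_I = \sum_s \Delta^s_I$.
Bounding $\mu_v (1 - \mu_v)$ by $1 - \mu_v$ if $wv \in E^+$ and by $\mu_v$ if $wv \in E^-$, we get $\sum_{s, w} \hat y^s_w \sigma_{s,w} \le 2 \hat L$.
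Lemma~\ref{lemma02} then gives
\begin{equation}
\label{eq:errors}
\sum_e \Delta_e \le 2 \delta \hat L, \qquad \sum_s \sum_T \Delta^s_T / s \le 2 \delta \hat L.
\end{equation}
It follows that $L(z) \le (1 + 2\delta) \hat L$.

Call an edge $e$ {\em near} if its ends are compatible or $y_e > \frac 13$.
The sets containing $u$ have size at most $2 d(u)$, so by Eq.~\eqref{eq:compatible} at most $10 d(u)/\gamma^3$ near edges meet $u$.
Consider a triangle $T$ with $\xi_T > 0$. By Eq.~\eqref{eq:xi} it has a near edge. We claim that
\[
\xi_T \le 2 \Delta_T + \sum \{\Delta_e : e \mbox{ is an edge of $T$, and another edge of $T$ is near}\}.
\]
If two edges are near, the sum has all three edges, and the claim holds because $\hat y$ satisfies the triple inequalities.
Otherwise take an edge $e$ that is not near; then $\hat y_e = 0$ and $\xi_T \le y_e = \Delta_e$.

By Eq.~\eqref{eq:xi}, any two vertices of $T$ lie in a common set of the support, and so in a common $V_s$ with $s \ge 2$.
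The coefficient $\sum_{u \in T} 1/d(u)$ of $\xi_T$ in $\Xi(z)$ is thus at most $6/(\gamma \max_{u \in T} d(u))$.
An edge $uv$ appears in the claim for at most $20 \max\{d(u), d(v)\}/\gamma^3$ triangles.
Moreover, $\Delta^s_T > 0$ only if $T \subseteq V_s$, and then the coefficient is at most $6/s$.
By Eq.~\eqref{eq:errors},
\[
\Xi(z) \le \frac {120}{\gamma^4} \sum_e \Delta_e + 12 \sum_s \sum_T \frac {\Delta^s_T}s \le \frac {264 \delta}{\gamma^4} \hat L.
\]
Choosing $\gamma = \epsilon/8$ and $\delta = \epsilon \gamma^4/600$ proves the theorem.
\end{proof}

\section{A two-phase rounding algorithm}\label{sec:round}
We set
\[
\alpha = 1.3599, \qquad \lambda = \ln \frac 1{2 - \alpha} = 0.44613\dots, \qquad \beta = 1.29, \qquad B(x) = x + \frac 23 x^2 + \frac 15 x^3,
\]
and define the {\em budget} $b_e$ and the {\em sampling cost} $c_e$ of an edge $e$ by
\[
b_e = \begin{cases} B(x_e), & e \mbox{ positive},\\ \beta y_e (2 - y_e), & e \mbox{ negative}; \end{cases}
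\qquad
c_e = \begin{cases} 2 x_e/(1 + x_e), & e \mbox{ positive},\\ y_e/(1 + x_e), & e \mbox{ negative}. \end{cases}
\]

The algorithm takes a cover $z$ of $V$ and a rational $0 < \theta \le \frac 1{100}$.
Let $N \ge \max\{100, n\}$ be a sufficiently large integer, polynomial in $n$, $1/\theta$ and the size of the support, and let $J$ be an integer within $1$ of $\lambda N$.
We first round all weights down to multiples of $1/N$ and restore the coverage with singletons.
Throughout, $U$ is the set of un-clustered vertices, and an edge is {\em decided} when its first end is clustered.

The first phase is a derandomized form of the partial sampling of~\cite{AK27}. It is guided by
\[
\Psi_j = (\mbox{number of errors on decided edges}) + \sum_{e \subseteq U} \left( c_e + \Big(1 - \frac {1 + x_e}N \Big)^j (b_e - c_e) \right).
\]

The second phase keeps a cover of $U$ and may change the labels of undecided edges.
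In this phase, $x_e$, $y_e$, $b_e$, $\xi_T$ and the words positive and negative refer to the current cover and labels, while $N^+(u)$ and $d(u)$ still refer to $G$.
There are two cleaning operations.
\begin{itemize}
\item {\em Relabel.} If a positive edge $e \subseteq U$ has $y_e \le \frac 16$, make it negative.
\item {\em Detach.} If a set $S$ of the support and a vertex $w \in S$ violate
\begin{equation}
\label{eq:stable}
\sum_{v \in S : \ wv \ {\rm positive}} B'(x_{wv}) \ \ge \ \frac 52 \sum_{v \in S : \ wv \ {\rm negative}} x_{wv},
\end{equation}
lower $z_S$ by $1/N$ and raise $z_{S \setminus \{w\}}$ and $z_{\{w\}}$ by $1/N$.
\end{itemize}
The cover is {\em clean} when neither operation applies.
For $S \subseteq U$, let $f(S)$ be the total budget of the edges inside $U$ that meet $S$, minus the number of errors made on these edges if $S$ becomes a cluster.
Finally, to allow for violated triple inequalities, each $u \in U$ gets an {\em allowance}
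\[
\chi_u = \frac 8{D_u} \sum_{\{v, w\} \subseteq U \setminus \{u\}} \xi_{uvw} (y_{uv} + y_{uw}),
\qquad D_u = \sum_{S \ni u} z_S |S| = 1 + \sum_{v \in U \setminus \{u\}} y_{uv}.
\]
The complete procedure is Algorithm~\ref{alg01}.

\begin{algorithm}[htbp]
\caption{Two-phase rounding of a cover.\label{alg01}}
\begin{algorithmic}[1]
\Require $G = (V, E^+ \cup E^-)$, a cover $z$ of $V$, a rational $0 < \theta \le \frac 1{100}$;
\Ensure a partition $\mcP$ of $V$.
\State round $z$ to multiples of $1/N$; \ $U \gets V$, $\mcP \gets \emptyset$;
\For {($j = J-1, \dots, 0$)}\Comment{Sampling phase;}
	\State choose $S$, empty or in the support, minimizing $\Psi_j$ after $S \cap U$ is clustered;
	\State add $S \cap U$ to $\mcP$ if it is non-empty, and set $U \gets U \setminus S$;
\EndFor
\While {($U \ne \emptyset$)}\Comment{Greedy phase;}
	\State restrict $z$ to $U$, then relabel and detach until it is clean;
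	\State choose $S$ in the support with $f(S) + \sum_{u \in S} \chi_u \ge 0$;
	\State add $S$ to $\mcP$, and set $U \gets U \setminus S$;
\EndWhile
\State \textbf{return} $\mcP$.
\end{algorithmic}
\end{algorithm}

\subsection{The performance analysis}
Let $\Phi$ be the number of errors made in the sampling phase plus the total budget of the edges it leaves undecided.

\begin{lemma}
\label{lemma03}
For the input cover $z$, $\Phi \le \alpha L(z) + \theta$.
\end{lemma}
\begin{proof}
Suppose a step chose each set $S$ with probability $z_S/N$, and the empty set otherwise.
An edge $e \subseteq U$ would be decided with probability $(1 + x_e)/N$, and given this it would be an error with probability $c_e$.
So the expectation of $\Psi_j$ after the step equals $\Psi_{j+1}$ before it.
Hence $\Phi$, the final value of $\Psi_0$, is at most the initial value of $\Psi_J$.

Let $Q = e^{-\lambda (1 + x_e)}$, which is within $O(1/N)$ of $(1 - (1 + x_e)/N)^J$.
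Rounding the weights changes each $y_e$ by at most the size of the support divided by $N$.
By the choice of $N$, it suffices to show that $(1 - Q) c_e + Q b_e$ is at most $\alpha x$ for a positive edge and at most $\alpha y$ for a negative edge, where $x = x_e$ and $y = y_e$.

For a positive edge, using $e^{-\lambda} = 2 - \alpha$, the required inequality follows from
\[
1 - \tfrac 53 x - \tfrac {13}{15} x^2 - \tfrac 15 x^3 \ \ge \ e^{\lambda x} \left(1 - \tfrac \alpha{2 - \alpha} x \right).
\]
All non-constant Taylor coefficients of the right side are negative, and the first four show that it is at most $1 - 1.678 x - 0.848 x^2 - 0.196 x^3 - 0.029 x^4$.
The difference of the two sides is therefore at least $x (11 - 23 x + 29 x^3)/1000$.
This is nonnegative on $[0, 1]$, because $x^3 \ge (3x - 1)/4$.

For a negative edge, the required inequality follows from
\[
\beta (2 - y)^2 - 1 \ \le \ e^{2\lambda} e^{-\lambda y} (2\alpha - 1 - \alpha y).
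\]
The right side is at least $2.44 (1 - 0.45 y)(1.719 - 1.36 y)$, which exceeds the left side by at least $0.034 - 0.046 y + 0.2 y^2 > 0$.
\end{proof}

\begin{lemma}
\label{lemma04}
Relabelling lowers the total budget by at least $1$, and detaching does not raise it.
At most $(N + 1) n^2$ cleaning operations are performed, and no $\xi_T$ ever exceeds its value in the input cover.
\end{lemma}
\begin{proof}
The function $B(x) - \beta (1 - x^2)$ is increasing and exceeds $1.01$ at $x = \frac 56$, which settles relabelling.
Detaching $w$ from $S$ raises $x_{wv}$ by $1/N$ for each $v \in S \setminus \{w\}$ and affects no other edge.
Since $B' \ge 1$, $B'' \le 3$ and $N \ge 100$, the budget of a positive edge $wv$ rises by at most $1.03 B'(x_{wv})/N$.
That of a negative edge falls by at least $2.58 x_{wv}/N$.
As Eq.~\eqref{eq:stable} is violated and $1.03 \cdot \frac 52 < 2.58$, the total does not rise.

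Each edge is relabelled at most once, and each detaching lowers $\sum_e y_e$ by at least $1/N$.
The last claim holds because weights are only rounded down, restricted, or moved to the parts of a set, and singletons do not appear in Eq.~\eqref{eq:triple}.
\end{proof}

We next show that Line~8 always finds a set. The analysis uses the functions
\[
\eta(x) = B(x) - x, \qquad \phi(x) = \tfrac 58 (4 + 5x), \qquad K(x) = x^3 (1 - x) + \phi(x)^2 x^3 (1 - x)^3.
\]

\begin{lemma}
\label{lemma05}
For $0 \le x \le 1$ and $y = 1 - x$, we have $\phi(x)^2 < 32$, $\phi(x)^2 y < 8.5$, and
\[
(\phi(x) x y)^2 \le 1 + \tfrac 23 x - \tfrac 45 x^2, \qquad K(x) \le y B(x), \qquad K(x) \le 2 \eta(x).
\]
\end{lemma}
\begin{proof}
The first two bounds follow from $\phi(1) = \frac {45}8$ and from the identity
\begin{equation}
\label{eq:phi}
\phi(x)^2 y = \tfrac {135}{16} - \tfrac 5{64} (5x - 2)^2 (5x + 7).
\end{equation}
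With $x = \frac 35 + s$ we have $0 \le \phi(x) x y = 1.05 - \frac s8 - 5 s^2 - \frac {25}8 s^3 \le 1.05 - \frac s8 - 3 s^2 \le 1.052$. Thus
\[
1 + \tfrac 23 x - \tfrac 45 x^2 - (\phi(x) x y)^2 \ge 1.112 - \tfrac {22}{75} s - 0.8 s^2 - 1.052 \left(1.05 - \tfrac s8 - 3 s^2 \right).
\]
The right side is at least $0.0074 - 0.17 |s| + 2.3 s^2 > 0$.
This is the third bound, and adding $x^2$ and multiplying by $xy$ gives the fourth.
The fifth follows from $\phi(x)^2 x y^3 \le \frac 43 - \frac 35 x + x^2$.
Indeed, by Eq.~\eqref{eq:phi} and $x y^2 \le \frac 4{27}$,
\[
\phi(x)^2 x y^3 \le \tfrac 54 - 2 \left(x - \tfrac 25 \right)^2 = \tfrac 43 - \tfrac 35 x + x^2 - 3 \left(x - \tfrac {11}{30} \right)^2.
\]
This proves the lemma.
\end{proof}

Number the edges of a triangle $T$ by $1, 2, 3$, and let $\{i, j, l\} = \{1, 2, 3\}$ from now on. Put
\[
t = y_T, \quad p_i = y_i - t, \quad q = 1 - t - p_1 - p_2 - p_3, \quad s_i = p_j + p_l, \quad \nu_i = p_i + q.
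\]
Then $x_i = s_i + q$ and $\xi_T = \max\{0, -q\}$.
Take the vertex $w$ opposite to edge $i$ as a pivot, and draw $S \ni w$ with probability $z_S$.
The four membership patterns of the other two vertices have probabilities $t$ (both in $S$), $p_j$, $p_l$ and $\nu_i$ (neither in $S$).
The covariance of their indicators is
\begin{equation}
\label{eq:cov}
C_i = t - y_j y_l = t \nu_i - p_j p_l = \nu_i - x_j x_l.
\end{equation}
The expected contribution of edge $i$ to $f(S)$ is $g_i = b_i (t + s_i) - s_i$ if the edge is positive, and $g_i = b_i (t + s_i) - t$ if it is negative.
We define a charge at $w$ by
\[
h_i = \begin{cases}
x_j x_l C_i + \phi(x_j) \phi(x_l) C_i^3, & \mbox{edges $j$, $l$ both positive};\\
\frac 15 t B'(x_j) x_l, & \mbox{edge $j$ positive, edge $l$ negative};\\
- t x_j x_l, & \mbox{edges $j$, $l$ both negative},
\end{cases}
\]
and call $F = \sum_{i=1}^3 (g_i - h_i)$ the {\em surplus} of $T$.
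It depends only on the labels and on $(t, p_1, p_2, p_3, q)$.
The next lemma is proved in Section~\ref{sec:tri}.

\begin{lemma}
\label{lemma06}
Let $t, p_1, p_2, p_3, q$ be nonnegative numbers with sum $1$, such that $y_i \ge \frac 16$ for every positive edge $i$. Then $F \ge 0$.
\end{lemma}

\begin{lemma}
\label{lemma07}
Every clean cover of a non-empty set $U$ has a set $S$ in its support with $f(S) + \sum_{u \in S} \chi_u \ge 0$.
\end{lemma}
\begin{proof}
We bound $\sum_S z_S |S| f(S) = \sum_{w \in U} \sum_{S \ni w} z_S f(S)$.
An edge $e$ at the pivot $w$ contributes $\eta(x_e)$ if it is positive, and $b_e - y_e \ge 0$ if it is negative.
Any other edge forms a triangle with $w$.
Writing $U_w$ for the set of current positive neighbors of $w$ in $U$, we get
\begin{equation}
\label{eq:average}
\sum_S z_S |S| f(S) \ge \sum_{w \in U} \sum_{v \in U_w} \eta(x_{wv}) + \sum_{T \subseteq U} (h_1 + h_2 + h_3) + \sum_{T \subseteq U} F.
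\end{equation}

Fix $w$, and let $(C_{uv})_{u, v \in U_w}$ be the covariance matrix of the indicators of membership in $S \ni w$.
By the Schur product theorem, the matrix with entries $x_{wu} x_{wv} C_{uv} + \phi(x_{wu}) \phi(x_{wv}) C_{uv}^3$ is positive semidefinite, so its entries have a nonnegative sum.
Its diagonal entries are $K(x_{wv}) \le 2 \eta(x_{wv})$.
Hence the charges of the first kind at $w$ sum to at least $- \sum_{v \in U_w} \eta(x_{wv})$.

For the other two kinds, expand $t = \sum_{S \supseteq T} z_S$.
Let $\Sigma^+$ and $\Sigma^-$ be the two sums in Eq.~\eqref{eq:stable}.
A set $S \ni w$ contributes at least $z_S (\frac 15 \Sigma^+ \Sigma^- - \frac 12 (\Sigma^-)^2) \ge 0$ to these charges at $w$.
The first two sums on the right of Eq.~\eqref{eq:average} therefore have a nonnegative total.

We claim that $F \ge -15 \xi_T$ for every triangle. If $\xi_T = 0$, this is Lemma~\ref{lemma06}.
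Otherwise raise $t$ by $\xi_T/2$ with $y_1, y_2, y_3$ fixed.
Then $q$ becomes $0$ and the $p_i$ stay nonnegative by Eq.~\eqref{eq:xi}, so Lemma~\ref{lemma06} applies at the end.
The $\nu_i$ increase along the way, so each $C_i$ remains a covariance of two indicators and $|C_i| \le \frac 14$.
Hence $|\partial g_i/\partial t| \le 3$ and $|\partial h_i/\partial t| \le 1 + 3 \cdot 32/16 = 7$, and $F$ changes by at most $15 \xi_T$.

Finally, $\sum_S z_S |S| \sum_{u \in S} \chi_u = \sum_u D_u \chi_u \ge 16 \sum_{T \subseteq U} \xi_T$ by Eq.~\eqref{eq:xi}.
Thus $\sum_S z_S |S| \left( f(S) + \sum_{u \in S} \chi_u \right) \ge 0$, and the lemma follows.
\end{proof}

\begin{theorem}
\label{thm03}
Given a cover $z$ of $V$ and a rational $0 < \theta \le \frac 1{100}$, Algorithm~\ref{alg01} runs in time polynomial in its input length and $1/\theta$.
Every cluster of the returned partition $\mcP$ is a subset of a set in the support of $z$, and
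\[
\cost(\mcP) \le (1 + 100 \theta)(\alpha L(z) + \theta) + \frac {24}\theta \, \Xi(z).
\]
\end{theorem}
\begin{proof}
The running time follows from Lemmas~\ref{lemma04} and~\ref{lemma07}, and no step enlarges a set.

Let $A$ be the number of relabellings plus the number of errors of $\mcP$ under the final labels, so that $\cost(\mcP) \le A$.
For a vertex $u$ clustered in the greedy phase, evaluate $\chi_u$ and $D_u$ in the iteration that clusters it.
The sums over $u$ below range over these vertices.
By Lemma~\ref{lemma04} and the choice in Line~8,
\[
A \le \Phi + \sum_u \chi_u.
\]

Let $\Xi_u = \sum_{T \ni u} \xi_T$, computed in the input cover. Then $\chi_u \le 16 \Xi_u/D_u$.
Also, Eq.~\eqref{eq:xi} gives $\xi_{uvw} (y_{uv} + y_{uw}) \le 2 y_{uv} y_{uw}$, so $\chi_u \le 8 D_u$.
Using the first bound if $D_u \ge \theta d(u)$ and the second otherwise, we obtain
\[
\chi_u \le \frac {16 \Xi_u}{\theta d(u)} + 16 \theta \max\{0, d(u) - D_u\}.
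\]
Each $v \in N^+(u)$ adds at most $1$ to $d(u) - D_u$, and other vertices do not increase it.
If $v$ was clustered in an earlier step or $uv$ was relabelled, then $uv$ is counted in $A$.
Otherwise $v$ adds $x_{uv} \le b_{uv}$, and this budget is released in the current iteration.
The greedy phase releases a total budget of at most $\Phi$, and each edge has two ends.
Hence $\sum_u \max\{0, d(u) - D_u\} \le 2A + 2\Phi$, and
\[
(1 - 32\theta) A \le (1 + 32\theta) \Phi + \frac {16}\theta \, \Xi(z).
\]
Lemma~\ref{lemma03} and $\theta \le \frac 1{100}$ complete the proof.
\end{proof}

\subsection{The resulting approximation guarantee}
{\sc Proof of Theorem~\ref{thm01}.}
Compute $z$ by Theorem~\ref{thm02} with $\epsilon = 10^{-13}$, and run Algorithm~\ref{alg01} on it with $\theta = 10^{-7}$.
Both steps are deterministic and take polynomial time.
The clusters of $\mcP$ are subsets of feasible sets, so $\mcP$ is feasible.
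Theorem~\ref{thm03} gives $\cost(\mcP) \le 1.35995 \cdot \OPT + 10^{-6}$.
If $\OPT \ge 1$, this is at most $1.36 \cdot \OPT$.
If $\OPT = 0$, then $\cost(\mcP) = 0$ because it is an integer.
\hfill$\Box$\vspace{0.1in}

The rounding uses only that subsets of feasible sets are feasible, which has a further consequence.

\begin{corollary}
\label{coro01}
Let $\mcF$ be an explicitly listed family of vertex sets that contains all singletons and is closed under taking non-empty subsets.
Cluster Editing with all clusters required to lie in $\mcF$ admits a deterministic $1.36$-approximation algorithm running in time polynomial in $n$ and $|\mcF|$.
\end{corollary}
\begin{proof}
Minimize $L(z)$ exactly over the covers supported on $\mcF$ that satisfy Eq.~\eqref{eq:triple}.
Then $\Xi(z) = 0$, and Theorem~\ref{thm03} applies as above.
\end{proof}

\section{Triangle validation}\label{sec:tri}
We prove Lemma~\ref{lemma06} according to the number of positive edges.
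We write $\omega(x) = \frac 25 B'(x)$. This function is increasing, with
\[
0.604 < \omega(\tfrac 13) < 0.605, \qquad \omega(\tfrac 12) > 0.72, \qquad \omega(1) < 1.18 < \beta.
\]

\subsection{No positive edge}
Here $F = \sum_i \left( \beta y_i (2 - y_i)(t + s_i) - t (1 - x_j x_l) \right)$.
Let $y^* = \max_i y_i$.
Both $y_i$ and $t + s_i$ are at least $t$, and one of them is at least $y^*$. Therefore
\[
\beta y_i (2 - y_i)(t + s_i) \ge t y^* (2 - y^*) = t \left( 1 - (1 - y^*)^2 \right) \ge t (1 - x_j x_l),
\]
and $F \ge 0$.

\subsection{One positive edge}
Let edge $1$ be positive, and write $a = y_1$, $x = x_1 \le \frac 56$, $s = p_2 + p_3$, $m = (x_2 + x_3)/2$ and $\omega = \omega(x)$. Then
\[
F = t (B(x) - 2) + (B(x) - 1) s + b_2 (a + p_3) + b_3 (a + p_2) + t x_2 x_3 - t \omega m.
\]
Since $b_j = \beta (t + p_j)(1 + x_j)$ for $j = 2, 3$, we have $a (b_2 + b_3) \ge 2 \beta a t (1 + m) + \beta a s$ and $b_2 p_3 + b_3 p_2 \ge \beta t s$.
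Also $B(x) - 1 + \beta a \ge (\beta - 1) a \ge (\beta - 1) t$, and $x_2 x_3 = m^2 - (p_2 - p_3)^2/4 \ge m^2 - s/4$.
As $2\beta - \frac 54 \ge \beta$, these give
\[
F \ge t \left( B(x) - 2 + 2 \beta a + (2 \beta a - \omega) m + m^2 + \beta s \right).
\]
The function $m \mapsto (2 \beta a - \omega) m + m^2$ is convex, and its slope $2 \beta a + 2x - \omega$ at $m = x$ lies in $[0, 2\beta]$.
Since $m = 1 - t - s/2 \ge x - s/2$, its value at $m$ is at least its value at $x$ minus $\beta s$. Hence
\[
F \ge t \left( 0.58 + 0.6 x - \tfrac {217}{150} x^2 - 0.04 x^3 \right).
\]
The cubic is concave on $[0, \frac 56]$ and exceeds $0.05$ at both ends, so $F \ge 0$.

\subsection{Two positive edges}
Let edge $1$ be negative.

\paragraph{Step 1: making the positive edges equal.}
Fix $t$, $p_1$ and $q$.
Then $m = (x_2 + x_3)/2$ is fixed, and $F$ is a polynomial in $\Pi = x_2 x_3 \le m^2$.
We show that it is decreasing in $\Pi$.
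The term $g_1$ is constant.
Up to an additive constant, $g_2 + g_3$ equals $(1 + p_1)(B(x_2) + B(x_3)) - x_3 B(x_2) - x_2 B(x_3)$, whose derivative in $\Pi$ is
\[
- (1 + p_1) \left( \tfrac 43 + \tfrac 65 m \right) - \left( 2 + \tfrac 43 m + \tfrac 45 (m^2 - \Pi) \right) \le - \tfrac {10}3 - \tfrac {38}{15} m.
\]
The derivative of $- h_2 - h_3$ is $\frac 6{25} t x_1 \le 0.06$.
By Eq.~\eqref{eq:cov} we have $C_1 = \nu_1 - \Pi$, and $|C_1| \le \sqrt{x_2 y_2 x_3 y_3} \le m (1 - m) \le \frac 14$.
Using $\phi(x_2) \phi(x_3) \le \phi(m)^2$ and Lemma~\ref{lemma05}, the derivative of $- h_1$ is
\[
\Pi - C_1 - \tfrac {625}{64} C_1^3 + 3 \phi(x_2) \phi(x_3) C_1^2 \le m^2 + 1.62 m (1 - m) + 3 + 2m - 2.4 m^2.
\]
In total $dF/d\Pi \le -0.27 + 1.09 m - 3.02 m^2 < 0$.
We may thus assume $p_2 = p_3$.

\paragraph{Step 2: concavity and monotonicity.}
Fix $a = y_2 = y_3 \ge \frac 16$ and $x = 1 - a$, and abbreviate $B(x), \eta(x), \phi(x), \omega(x), K(x)$ to $B, \eta, \phi, \omega, K$.
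With $c = y_1$ and $H(C) = x^2 C + \phi^2 C^3$,
\begin{equation}
\label{eq:two}
F(t, c) = 2 (B - 1)(a + c - t) + t + \beta c (2 - c)(2a - t) - \omega t (1 - c) - H(t - a^2)
\end{equation}
on the region $\max\{0, 2a - 1\} \le t \le a$, $t \le c \le 1 - 2(a - t)$.
We call $c = t$ its {\em lower side} and $c = 1 - 2(a - t)$ its {\em upper side}.

Let $\tilde F$ be obtained from Eq.~\eqref{eq:two} by replacing $H$ with the convex function $\max\{H, 0\}$.
Then $\tilde F \le F$, with equality for $t \ge a^2$. Clearly $\tilde F$ is concave in $c$.
Along the lower side, the second derivative of $F + H$ in $t$ is $-2\beta (2a + 2 - 3t) + 2\omega \le -2\beta + 2\omega < 0$.
Along the upper side it is at most $-8 \beta a + 4 \omega$.
So $\tilde F$ is concave along the lower side, and also along the upper side if $a \ge \frac 12$.

We also claim that
\begin{equation}
\label{eq:mono}
F(t, c) \ge F(t, t) \qquad \mbox{if } a \le \tfrac 12, \mbox{ or if } a \le \tfrac 23 \mbox{ and } t \le a^2.
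\end{equation}
Let $s = 2(a - t)$, so that $c \le 1 - s$. For $c > t$,
\begin{align*}
\frac {F(t, c) - F(t, t)}{c - t} &= 2\eta - 2t - s + \beta (2 - c - t)(t + s) + \omega t\\
&\ge 2\eta + \beta (s^2 - t^2) + (\omega - 0.71) t.
\end{align*}
If $a \le \frac 12$, this is at least $0.38 - \beta/4 > 0$.
If $\frac 12 \le a \le \frac 23$ and $t \le a^2$, then $s \ge \frac 49 \ge t$, and it is at least $0.16 - 0.11 t > 0$.

\paragraph{Step 3: the corners.}
By Lemma~\ref{lemma05}, $F(a, 1) = 2\eta - K + 0.29 a \ge 0$. Next,
\[
F(a, a)/a = 0.29 + 1.6 x - 0.49 x^2 + 0.16 x^3 - K/a.
\]
For $x \le \frac 45$ we use $K/a \le B$, which leaves $0.29 + 0.6 x - \frac {347}{300} x^2 - 0.04 x^3$.
For $\frac 45 \le x \le \frac 56$ we use $K/a = x^3 (1 + \phi^2 a^2) \le 2.28 x^3$, which leaves $0.29 + 1.6 x - 0.49 x^2 - 2.12 x^3$.
Both cubics are concave for $x \ge 0$ and positive at $0$.
The first exceeds $0.009$ at $\frac 45$, and the second exceeds $0.05$ at $\frac 56$.
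So $F(a, a) \ge 0$.

For $a \ge \frac 23$ the region is a triangle, whose third corner is $t = c = 1 - 2x$. There $t \le a^2$, and
\[
\tilde F = 2 a B - 1 + \beta (1 - 4x^2) - 2 \omega x (1 - 2x) \ge 0.138 + 2x - 7.16 x^2 > 0,
\]
by $B \ge x$, $2 \omega x (1 - 2x) \le 0.152$ and $0 \le x \le \frac 13$.
By the concavity in Step~2, $F \ge \tilde F \ge 0$ on the whole region when $a \ge \frac 23$.

\paragraph{Step 4: the remaining range.}
Let $\frac 16 \le a \le \frac 23$. It suffices to prove $F(t, t) \ge 0$ for $0 \le t \le a^2$.
Indeed, Eq.~\eqref{eq:mono} then covers every point with $t \le a^2$.
For $t \ge a^2$, concavity between $t = a^2$ and $t = a$ covers the lower side, and also the upper side if $a \ge \frac 12$.
The other points follow from Eq.~\eqref{eq:mono} if $a \le \frac 12$, and from concavity in $c$ if $a \ge \frac 12$.

With $r = a^2 - t \ge 0$, $\sigma_1 = 4 \beta a - 1 - \omega$ and $\sigma_2 = 2\beta (1 + a) - \omega$, Eq.~\eqref{eq:two} gives
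\[
F(t, t) = 2 a \eta + \sigma_1 t - \sigma_2 t^2 + \beta t^3 - (2 - x^2) r + \phi^2 r^3.
\]
Dropping $\beta t^3$ and using $r (r - \frac 9{40})^2 \ge 0$, we get
\begin{equation}
\label{eq:quad}
F(t, t) \ge 2 a \eta + \sigma_1 t - \sigma_2 t^2 - (2 - x^2) r + \phi^2 \left( \tfrac 9{20} r^2 - \tfrac {81}{1600} r \right).
\end{equation}
Substitute $x = \frac 12 + \delta$, where $-\frac 16 \le \delta \le \frac 13$, and $r = \frac 9{40} - \frac \delta 2 + \zeta$. Then
\begin{gather*}
t = \tfrac 1{40} - \tfrac \delta 2 + \delta^2 - \zeta, \qquad \phi = \tfrac {65}{16} + \tfrac {25}8 \delta, \qquad
2 a \eta = \tfrac {23}{120} + \tfrac {13}{30} \delta - \tfrac 23 \delta^2 - \tfrac {26}{15} \delta^3 - \tfrac 25 \delta^4,\\
\sigma_1 = \tfrac {64}{75} - \tfrac {89}{15} \delta - \tfrac 6{25} \delta^2, \qquad
\sigma_2 = \tfrac {943}{300} - \tfrac {503}{150} \delta - \tfrac 6{25} \delta^2.
\end{gather*}
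The right side of Eq.~\eqref{eq:quad} becomes $Q_0 + Q_1 \zeta + Q_2 \zeta^2$, where
\begin{align*}
Q_0 &\approx 0.0053 + 0.0750 \delta + 1.8855 \delta^2 - 1.7885 \delta^3 - 5.9660 \delta^4 + 3.1133 \delta^5 + 0.24 \delta^6,\\
Q_1 &\approx 0.0604 + 0.0518 \delta + 0.9254 \delta^2 - 10.8612 \delta^3 - 0.48 \delta^4,\\
Q_2 &\approx 4.2834 + 14.7791 \delta + 4.6345 \delta^2.
\end{align*}
The coefficients are rounded to four decimals, which changes each value by less than $10^{-4}$.

For $-\frac 16 \le \delta \le 0$, the terms of $Q_0$ of degree at least $3$ have a nonnegative sum, so $Q_0 \ge 0.0052 + 0.075 \delta + 1.88 \delta^2 > 0.004$.
In this range $|Q_1| \le 0.14$ and $Q_2 \ge 1.8$.
For $0 \le \delta \le \frac 13$, the terms of $Q_0$ of degree at least $2$ have a nonnegative sum, so $Q_0 > 0.005$.
In this range $Q_2 \ge 4.2$ and $0.06 - 2.75 \delta^2 \le Q_1 \le 0.19$, so $|Q_1| \le 0.25$.
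In both ranges $Q_1^2 < 4 Q_0 Q_2$.
Hence $F(t, t) > 0$, which completes the case of two positive edges.

\subsection{Three positive edges}
Let $P = p_1 + p_2 + p_3$ and $X = 1 - t = P + q$.
If $X = 0$ then $F = 0$, so assume $X > 0$. Write
\[
e_2 = p_1 p_2 + p_1 p_3 + p_2 p_3, \qquad e_3 = p_1 p_2 p_3, \qquad Z = \sum_i p_i^3, \qquad M = \sum_{i \ne j} p_i^2 p_j.
\]
We will use $P e_2 = M + 3 e_3$, $P \sum_i p_i^2 = Z + M$, $\sum_i s_i^2 = 2 \sum_i p_i^2 + 2 e_2$, $\sum_i s_i^3 = 2Z + 3M$ and $\sum_i p_i s_i^2 = M + 6 e_3$,
together with the inequalities $Z \ge 3 e_3$, $M \ge 6 e_3$, $e_2 \le X^2/3$ and $e_3 \le X e_2/9$.

\paragraph{The contributions.}
From $x_i = s_i + q$ and $t + s_i = 1 - p_i - q$ we get
\begin{align*}
\sum_i \left( x_i (t + s_i) - s_i \right) &= 3tq - 2 e_2 (t + P + q),\\
\sum_i x_i^2 (t + s_i) &\ge t \sum_i s_i^2 + 2Z + 3M + 3tqX + 8 q e_2,\\
\sum_i x_i^3 (t + s_i) &\ge \sum_i s_i^3 (1 - p_i) + 3tqX^2 \ge 2Z + (3 - X) M - 6 X e_3 + 3tqX^2.
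\end{align*}
Add these with weights $1$, $\frac 23$ and $\frac 15$.
The sum contains the nonnegative term $\frac 23 t \sum_i s_i^2 - 2 t e_2$.
Multiplying this term by $P/X \le 1$ turns it into $\frac tX (\frac 43 Z + \frac 23 M - 2 e_3)$. Thus
\begin{align}
\sum_i g_i \ge{} & \frac {t B(X)}{X^3} \cdot 3 q X^2 + \frac {2 \eta(X)}{X^3} Z + \left( \frac {2t}{3X} + \frac {3 - X}5 \right) M \nonumber\\
& - \left( \frac {2t}X + 6 + \frac {6X}5 \right) e_3 + \frac {10}3 q e_2. \label{eq:gain}
\end{align}

\paragraph{The charges.}
We have $x_j x_l = \nu_i X + p_j p_l$ and $X \sum_i \nu_i^2 \le Z + M + 3qX^2$. By Eq.~\eqref{eq:cov},
\[
\sum_i x_j x_l C_i \le t (Z + M + 3qX^2) + (t - X)(3 e_3 + q e_2).
\]
Let $[c]_+ = \max\{c, 0\}$. The function $[c]_+^3$ is convex, and $[c - c']_+^3 \le c^3 - 3 c^2 c' + 3 c c'^2$ for $c, c' \ge 0$. Hence
\[
\sum_i [C_i]_+^3 \le \sum_i \left( t^3 (\nu_i^3 - p_i^3) + [t p_i - p_j p_l]_+^3 \right) \le t^3 (3qX^2 + Z) - 3t (tP - e_2) e_3.
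\]
Write $\phi = \phi(X)$. As $x_i \le X$, we have $\phi(x_j) \phi(x_l) C_i^3 \le \phi^2 [C_i]_+^3$.
Moreover $3 (tP - e_2) \ge 3tX - X^2 - 3tq$, and $3 \phi^2 t^2 e_3 \le 8.5 t X e_2/3 \le e_2$ by Lemma~\ref{lemma05}.
Since $t + \phi^2 t^3 = K(X)/X^3$, we obtain
\begin{equation}
\label{eq:charge}
\sum_i h_i \le \frac {K(X)}{X^3} (3qX^2 + Z) + tM + \left( 3(t - X) - \phi^2 t (3tX - X^2) \right) e_3 + 2 q e_2.
\end{equation}

\paragraph{The difference.}
Subtract Eq.~\eqref{eq:charge} from Eq.~\eqref{eq:gain}.
The coefficients of $3qX^2$ and of $Z$ are nonnegative by Lemma~\ref{lemma05}.
That of $q e_2$ is positive, and that of $M$ is at least $\frac 25 - \frac t3 > 0$.
Dropping the terms with $q$ and using $Z \ge 3 e_3$ and $M \ge 6 e_3$, we arrive at $F \ge W e_3$, where
\[
W = \frac 6X - 15.2 + 12.6 X - \phi^2 t \, (3 - 9X + 7X^2).
\]
Note that $3 - 9X + 7X^2 = 1 - 5t + 7t^2 > 0$.
If $X \le \frac 47$, then $\phi^2 t < 8.5$ gives
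\begin{align*}
XW &\ge 6 - 40.7 X + 89.1 X^2 - 59.5 X^3\\
&= (X - 0.35)^2 (47.45 - 59.5 X) + 0.187375 - 0.19625 X > 0.
\end{align*}
If $X \ge \frac 47$, then $t (1 - 5t + 7t^2) = \frac 3{49} + 7 (t - \frac 17)^2 (t - \frac 37) \le \frac 3{49}$, and so
$W \ge 2 \sqrt{75.6} - 15.2 - \frac {96}{49} > 0$.
Thus $F \ge 0$, and Lemma~\ref{lemma06} is proved.
\hfill$\Box$

\section{Conclusion}\label{sec:end}
We gave a deterministic $1.36$-approximation algorithm for Capacitated Cluster Editing, with uniform or non-uniform capacities,
improving the randomized ratio $1.7537 + \epsilon$ of Ma et al.~\cite{MCC26}.
Once the cluster LP is strengthened by the triple inequalities, it can be rounded within this ratio without enlarging any set.
The capacities then matter only in computing the fractional solution.

We do not reach the ratio $\frac 43$ of the uncapacitated cluster LP.
It remains open whether the capacitated problem admits a $(\frac 43 + \epsilon)$-approximation algorithm,
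and whether a rounding that uses only subsets of the support can achieve it.
A faster way to compute the cover in Theorem~\ref{thm02} would also be of interest.

\end{document}
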